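# The Optimal Balance of Communication and Computation in Gradient Tracking: Acceleration on Quadratics and an Obstruction Beyond Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient tracking framework of Berahas, Bollapragada and Gupta leaves four communication matrices, a step size, and the numbers of communication and computation steps to the user. We determine how much communication this freedom can save. Let the local functions be $\mu$-strongly convex and $L$-smooth, with Hessians that differ by at most $\delta$, and put $\kappa=L/\mu$ and $\kappa_\delta=1+\delta/\mu$. On fully connected networks with uniform edge weights, and with $n_g$ local steps, the best worst-case number of iterations per digit of accuracy is $\Theta(\kappa/n_g+\sqrt{\kappa_\delta})$ for quadratic functions and $\Theta(\kappa/n_g+\kappa_\delta)$ for general functions. The first rate reaches the Arjevani–Shamir communication lower bound without added momentum or randomization. It is obtained by making the mixing matrix *weaker*, and it extends to all connected networks through damped multi-step consensus. The second lower bound cannot be proved with quadratics. We show that every parameter choice that accelerates on quadratics has a non-convergent, rotating trajectory on some smooth strongly convex problem.

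## 1 Introduction

We study $n\ge2$ nodes of a connected network that cooperate to solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only node $i$ has access to $f_i$. In a gradient tracking method, each node holds an estimate of the solution and an estimate of the average gradient, and mixes both with those of its neighbors.

Berahas, Bollapragada and Gupta [1] place these methods in one framework, GTA. An iteration consists of $n_g$ gradient steps and $n_c$ consensus steps, and each of the four communicated quantities has its own matrix. They prove linear convergence for step sizes $\alpha=O(1/n_g)$. Their bound improves with $n_c$, but it shows no gain from $n_g$, because a step size of order $1/n_g$ cancels the extra work. Their experiments do show a gain.

This leaves the central question about the framework open: *if all its parameters are chosen as well as possible, how much communication can local computation replace?* We give matching upper and lower bounds, and find that the answer depends on whether the functions are quadratic.

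### 1.1 Literature Review

GTA contains DIGing [2], NEXT [3] and Aug-DGM [4]. For $n_g=1$, exact worst-case rates of DIGing and Aug-DGM are given in [5]. Gradient tracking with local steps is analyzed in [1, 6, 7], with step sizes of order $1/n_g$. The strongest bound we know for the algorithm studied here is due to Wu, Li and Sun [8]. For its adapt-then-combine version, with a mixing matrix of contraction factor $\beta$, they obtain

$$O\Big(\frac{\kappa}{n_g}+\frac{\kappa_\delta}{1-\beta}+\frac{\beta\kappa}{(1-\beta)^2}\Big)\tag{2}$$

iterations per digit, even when the $f_i$ are nonconvex. Wang and Wang [9] study DIGing by numerical performance estimation. They find that two local steps give all of the attainable gain, and that weaker mixing reduces the gain. In federated learning, linear dependence on $\delta$ is known for SCAFFOLD [10, 11], and [11, 12] give lower bounds for particular methods that average exactly.

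Other algorithms do accelerate. Randomly skipping communication gives $O(\sqrt\kappa)$ rounds per digit on well-connected networks [13, 14]. Conjugate gradients, explicit momentum or an accelerated outer loop give $\tilde O(\sqrt{\kappa_\delta})$ [15, 16, 17]. Arjevani and Shamir [18] show that order $\sqrt{\delta/\mu}$ is necessary, already on quadratics, for a broad class of span-based methods with unlimited local computation.

Our results parallel those for Polyak's heavy-ball method [19]. That method accelerates on quadratics, can cycle on other functions [20], and has no accelerated tuning on the whole smooth strongly convex class [21]. We take from Goujaud, Taylor and Dieuleveut [21] the idea of excluding acceleration through rotating trajectories. Our construction is different, since it must control arbitrarily many inner steps and four communication matrices.

### 1.2 Contributions

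1. **Acceleration by weak mixing.** On quadratics, adapt-then-combine tracking with a damped mixing matrix needs $O(\kappa/n_g+\sqrt{\kappa_\delta})$ iterations per digit on a fully connected network. On any fixed connected network it needs $O(\kappa/n_g+\kappa_\delta^{2/3})$ with one consensus step, where (2) is of order $\kappa$. Damped multi-step consensus restores the exponent $1/2$ (Theorem 3 and Corollary 4).
2. **Lower bounds on quadratics.** The exponent $1/2$ is optimal in the framework, and $2/3$ is sharp for this method on cycles. Exact averaging needs $\Omega(\kappa_\delta)$ iterations per digit, and the DIGing and NEXT strategies need $\Omega(\kappa/\log\kappa)$ (Theorem 7 and Proposition 8).
3. **No acceleration in general.** On general functions, every choice of $\alpha$, $n_g$, $n_c$ and the four matrices needs $\Omega(\kappa_\delta)$ iterations per digit (Theorem 10).
4. **The optimal balance.** Together, these results give the order of the best rate for every $n_g$ on fully connected networks (Theorem 11).

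The lower bounds use a symmetry condition on the matrices (Assumption 2). It holds for all strategies on two nodes, and for uniformly weighted complete graphs, cycles and hypercubes.

### 1.3 Notation

Bold letters stack the local vectors, and $\nabla\mathbf f(\mathbf x)$ stacks the gradients $\nabla f_i(x_i)$. We identify an $n\times n$ matrix $U$ with $U\otimes I_d$, and set $J=1_n1_n^T/n$. Norms are Euclidean or spectral, $\|v\|_A^2=v^TAv$, and $A^\dagger$ is the pseudoinverse. Unspecified constants are absolute unless stated otherwise. Throughout,

$$T=\alpha n_g .$$

### 1.4 Paper Organization

Section 2 recalls the framework and defines damping. Section 3 proves the upper bound (3.1), the lower bounds on quadratics (3.2), the general lower bound (3.3), and the resulting characterization for fully connected networks (3.4). Section 4 discusses what remains open.

## 2 Gradient Tracking Algorithmic Framework

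A *communication matrix* is symmetric and doubly stochastic, has a positive diagonal, and vanishes between non-adjacent nodes. A *strategy* is a choice of four such matrices $W_1,\dots,W_4$.

**Algorithm 1 (GTA [1]).** Given $\mathbf x_{0,1}$, set $\mathbf y_{0,1}=\nabla\mathbf f(\mathbf x_{0,1})$. In iteration $k\ge0$, first compute, for $j=1,\dots,n_g-1$,

$$\mathbf x_{k,j+1}=\mathbf x_{k,j}-\alpha\mathbf y_{k,j},\qquad \mathbf y_{k,j+1}=\mathbf y_{k,j}+\nabla\mathbf f(\mathbf x_{k,j+1})-\nabla\mathbf f(\mathbf x_{k,j}).$$

Then communicate:

$$\begin{aligned}\mathbf x_{k+1,1}&=W_1^{n_c}\mathbf x_{k,n_g}-\alpha W_2^{n_c}\mathbf y_{k,n_g},\\ \mathbf y_{k+1,1}&=W_3^{n_c}\mathbf y_{k,n_g}+W_4^{n_c}\big(\nabla\mathbf f(\mathbf x_{k+1,1})-\nabla\mathbf f(\mathbf x_{k,n_g})\big).\end{aligned}$$

Three strategies are singled out in [1].

| Method | $(W_1,W_2,W_3,W_4)$ | Case $n_c=n_g=1$ |
|---|---|---|
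| GTA-1 | $(W,I,W,I)$ | DIGing |
| GTA-2 | $(W,W,W,I)$ | NEXT |
| GTA-3 | $(W,W,W,W)$ | Aug-DGM |

We write $\mathbf x_k=\mathbf x_{k,1}$ and $\mathbf y_k=\mathbf y_{k,1}$. All strategies preserve the tracking identity

$$J\mathbf y_k=J\nabla\mathbf f(\mathbf x_k).\tag{3}$$

Conversely, any pair satisfying (3) becomes an initial pair of Algorithm 1 after adding linear terms with sum zero to the $f_i$. This changes neither $f$ nor the updates.

**Damping.** Let $\widehat W$ be symmetric, with $\widehat W1_n=1_n$ and $\hat\beta=\|\widehat W-J\|<1$. For $\eta\in(0,1)$ define

$$W=I-\eta\,\frac{I-\widehat W}{\|I-\widehat W\|}.\tag{4}$$

If $\widehat W$ is a communication matrix, then so is $W$, with the same edges. Let $\chi$ be the ratio of the largest to the smallest nonzero eigenvalue of $I-\widehat W$. Then $\chi-1\le2\hat\beta/(1-\hat\beta)$.

## 3 Convergence Analysis

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth. Each $\nabla f_i-\nabla f_j$ is $\delta$-Lipschitz, where $0\le\delta\le L-\mu$.

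The choice $\delta=L-\mu$ imposes no similarity and gives $\kappa_\delta=\kappa$. Let $\mathcal F$ be the class of problems, in any dimension, that satisfy Assumption 1. Let $\mathcal Q\subset\mathcal F$ consist of those with quadratic $f_i$. In [1] only $f$ has to be strongly convex, so our lower bounds apply to that setting too.

Let $x^*$ solve (1). For fixed algorithm parameters and a class $\mathcal C$, define

$$e_k=\|\mathbf x_k-1_n\otimes x^*\|+\frac{\|\mathbf y_k\|}{\mu},\qquad \rho(\mathcal C)=\sup\,\limsup_{k\to\infty}e_k^{1/k},\qquad \mathcal N(\mathcal C)=\frac1{1-\rho(\mathcal C)}.$$

The supremum is over problems and initial points, and $\mathcal N=\infty$ if $\rho\ge1$. We call $\mathcal N$ the number of *iterations per digit*. By (3), $e_k$ is equivalent to the norm of the error vector used in [1].

### 3.1 GTA-3 with damped communication on quadratic problems

In this subsection we translate $x^*$ to $0$ and let $H=\operatorname{diag}(H_1,\dots,H_n)$ collect the Hessians. We write $W$ for the symmetric matrix applied in the communication phase, with $W1_n=1_n$, and put $\Lambda=I-W$.

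We first show that GTA-3 is a heavy-ball iteration with a matrix momentum. Its effective step size is governed by $\Lambda$, so damping can keep it stable when $T$ is large.

**Lemma 1.** *Suppose $\alpha H\preceq I$. Define*

$$G=\Big(\alpha\sum_{j=0}^{n_g-1}(I-\alpha H)^j\Big)^{-1},\qquad A_0=W(G-H)W,\qquad \mathbf v_k=\mathbf x_k-G^{-1}\mathbf y_k.$$

*The iterates of GTA-3 satisfy $\mathbf x_{k+1}=W\mathbf v_k$ and, for $k\ge1$,*

$$G(\mathbf v_{k+1}-\mathbf v_k)=A_0(\mathbf v_k-\mathbf v_{k-1})-\Lambda G\Lambda\mathbf v_k,\qquad J(G\mathbf v_k-A_0\mathbf v_{k-1})=0.\tag{5}$$

*Moreover,*

$$0\preceq G-H\preceq\frac1TI,\qquad G\succeq\frac1TI+\frac{n_g-1}{2n_g}H.\tag{6}$$

*Proof.* The inner loop gives $\mathbf y_{k,j}=(I-\alpha H)^{j-1}\mathbf y_k$. Hence

$$\mathbf x_{k+1}=W\mathbf v_k,\qquad \mathbf y_{k+1}=W\big(\mathbf y_k+H(\mathbf x_{k+1}-\mathbf x_k)\big).$$

Substituting $\mathbf y_k=G(W\mathbf v_{k-1}-\mathbf v_k)$ turns the second equation into

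$$G\mathbf v_{k+1}-(GW+WG-WHW)\mathbf v_k+A_0\mathbf v_{k-1}=0.$$

The matrix in parentheses equals $G+A_0-\Lambda G\Lambda$, which gives the first part of (5). The second part is (3), that is, $J(H\mathbf x_k-\mathbf y_k)=0$, combined with $JW=J$.

Let $\lambda$ be an eigenvalue of $H$, and put $q=1-\alpha\lambda$ and $\Sigma=\sum_{j=0}^{n_g-1}q^j$. The corresponding eigenvalue of $G$ is $g=1/(\alpha\Sigma)=\lambda/(1-q^{n_g})$. Since $0\le q^{n_g}\le1/(1+T\lambda)$, we have $0\le g-\lambda\le1/T$. Chebyshev's sum inequality gives

$$n_g-\Sigma=\alpha\lambda\sum_{j=0}^{n_g-1}(n_g-1-j)q^j\ge\tfrac12\alpha\lambda(n_g-1)\Sigma.$$

Dividing by $T\Sigma$ proves the last claim. ∎

The matrices in (5) need not commute. The next lemma handles this with an energy function corrected by a cross term, a standard device for damped oscillators.

**Lemma 2.** *Let $\sigma\in(0,1]$. Let $A$ and $K$ be symmetric, with $0\preceq A\preceq(1-\sigma)I$ and with all nonzero eigenvalues of $K$ in $[\sigma,1]$. Suppose that*

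$$w_{k+1}-w_k=A(w_k-w_{k-1})-Kw_k\quad(k\ge1),\qquad w_1-Aw_0\in\operatorname{range}K.$$

*Then, for $k\ge1$,*

$$\|w_k\|\le22\,\sigma^{-1/2}(1-\sigma/72)^{k-1}(\|w_0\|+\|w_1\|).$$

*Proof.* Put $M=(I+A)/2-K/4$ and $D=I-A$, so that $I/4\preceq M\preceq I$ and $\sigma I\preceq D\preceq I$. Define

$$p_k=w_k-w_{k-1},\qquad q_k=\tfrac12(w_k+w_{k-1}),\qquad m_k=Mp_k+Dq_k.$$

A hat denotes the average of the values at $k$ and $k+1$. The recursion is equivalent to $M(p_{k+1}-p_k)+D\hat p+K\hat q=0$, and $q_{k+1}-q_k=\hat p$. Therefore

$$m_{k+1}-m_k=-K\hat q,\qquad M(q_{k+1}-q_k)=\hat m-D\hat q.\tag{7}$$

Since $m_1=w_1-Aw_0-Kp_1/4$, all $m_k$ lie in $\operatorname{range}K$. On this space, $\|m\|\le\|m\|_{K^\dagger}$ and $\|K^\dagger m\|\le\sigma^{-1/2}\|m\|_{K^\dagger}$.

Let $U(m,q)=\|m\|_{K^\dagger}^2+\|q\|_M^2$. Write $U_k=U(m_k,q_k)$ and $X_k=\langle K^\dagger m_k,Mq_k\rangle$. By (7),

$$U_{k+1}-U_k=-2\|\hat q\|_D^2$$

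and

$$\begin{aligned}X_{k+1}-X_k&=-\langle K^\dagger K\hat q,M\hat q\rangle+\|\hat m\|_{K^\dagger}^2-\langle K^\dagger\hat m,D\hat q\rangle\\&\ge\tfrac12\|\hat m\|_{K^\dagger}^2-\tfrac3{2\sigma}\|\hat q\|_D^2.\end{aligned}$$

Thus $V_k=U_k-\sigma X_k$ satisfies

$$\tfrac12U_k\le V_k\le\tfrac32U_k,\qquad V_{k+1}-V_k\le-\tfrac\sigma2U(\hat m,\hat q).$$

Equation (7) also gives

$$U(m_{k+1}-m_k,q_{k+1}-q_k)=\|\hat q\|_K^2+\|\hat m-D\hat q\|_{M^{-1}}^2\le24\,U(\hat m,\hat q).$$

By the triangle inequality for $\sqrt U$, we get $U_k\le(1+\sqrt6)^2U(\hat m,\hat q)\le12\,U(\hat m,\hat q)$. Hence $V_{k+1}\le(1-\sigma/36)V_k$.

Finally, $\|q_k\|\le2\sqrt{U_k}$ and $\|p_k\|\le4(\|m_k\|+\|q_k\|)$, so $\|w_k\|\le8\sqrt{U_k}$. Also $U_1\le\frac5{2\sigma}(\|w_0\|+\|w_1\|)^2$. Combining these bounds proves the lemma. ∎

**Theorem 3.** *Let $n_g\ge2$, $\alpha\le1/L$ and $\Gamma=2(1+\delta T)$. Run GTA-3 with one application of the matrix (4) per iteration, where $\eta=\Gamma^{-1/2}$. For every problem in $\mathcal Q$ and every initial pair satisfying (3),*

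$$e_k\le C\Big(\frac\kappa\sigma\Big)^3\Big(1-\frac\sigma{72}\Big)^ke_0,\qquad \sigma=\min\left\{\frac{\mu T}{4+\mu T},\ \frac1{\Gamma\big(1+(\chi-1)\sqrt\Gamma\big)^2}\right\}.$$

*In particular, if $\alpha$ is chosen so that*

$$\frac1{\mu T}=\max\Big\{\frac\kappa{n_g},\ \sqrt{\frac\delta\mu},\ \Big((\chi-1)\frac\delta\mu\Big)^{2/3}\Big\},$$

*then*

$$\mathcal N(\mathcal Q)\le\frac{72}\sigma=O\left(\frac\kappa{n_g}+\chi^2+\sqrt{\frac\delta\mu}+\Big((\chi-1)\frac\delta\mu\Big)^{2/3}\right).\tag{8}$$

*Proof.* By (6) and Assumption 1,

$$G\preceq I_n\otimes\big(H_1+(\delta+1/T)I_d\big)\preceq H+(2\delta+1/T)I\preceq\Gamma G.$$

The second matrix commutes with every $U\otimes I_d$. So, for every $n\times n$ matrix $U$,

$$\|U\mathbf v\|_G\le\sqrt\Gamma\,\|U\|\,\|\mathbf v\|_G.\tag{9}$$

We apply Lemma 2 to

$$w_k=G^{1/2}\mathbf v_k,\qquad A=G^{-1/2}A_0G^{-1/2},\qquad K=G^{-1/2}\Lambda G\Lambda G^{-1/2}.$$

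By (6) and $\|W\|\le1$, we have $0\preceq A\preceq G^{-1}/T\preceq(1+\mu T/4)^{-1}I$. By (9) and $\|\Lambda\|=\eta$, we have $K\preceq I$. The kernel of $K$ is $G^{1/2}\operatorname{range}J$, so the second part of (5) gives $w_1-Aw_0\in\operatorname{range}K$.

To bound the nonzero eigenvalues of $K$, let $w=G^{1/2}\mathbf v$ be orthogonal to $\ker K$. Then $\|w\|\le\|(I-J)\mathbf v\|_G$. The matrix $U=\eta\Lambda^\dagger-(I-J)$ has norm $\chi-1$, and $\eta(I-J)\mathbf v=\Lambda\mathbf v+U\Lambda\mathbf v$. By (9),

$$\eta\|w\|\le\big(1+(\chi-1)\sqrt\Gamma\big)\|\Lambda\mathbf v\|_G=\big(1+(\chi-1)\sqrt\Gamma\big)\|w\|_K.$$

All hypotheses of Lemma 2 therefore hold with the stated $\sigma$.

To return to $e_k$, note that $\mu I\preceq G\preceq(2\mu\kappa/\sigma)I$. The formulas in the proof of Lemma 1 give

$$\|\mathbf v_k\|\le e_k,\qquad e_1\le4\kappa e_0,\qquad e_k\le(1+2\kappa/\sigma)(\|\mathbf v_{k-1}\|+\|\mathbf v_k\|).$$

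The bound on $e_k$ follows. Finally,

$$1/\sigma=O\big(\chi^2+1/(\mu T)+\delta T+(\chi-1)^2\delta^2T^2\big).$$

For the stated $T$, we have $\alpha\le1/L$, and each of the last two terms is at most $1/(\mu T)$. This proves (8). ∎

**Corollary 4.** *The parameters of Theorem 3 give the following.*

1. *On a fully connected network, $W=(1-\eta)I+\eta J$ and $n_c=1$ give $\mathcal N(\mathcal Q)=O(\kappa/n_g+\sqrt{\kappa_\delta})$.*
2. *On any connected network, $n_c=1$ gives $\mathcal N(\mathcal Q)=O(\kappa/n_g+\chi^2+(\chi\kappa_\delta)^{2/3})$.*
3. *Let $W_0$ be a communication matrix with $\beta=\|W_0-J\|\in(0,1)$. Taking $\widehat W$ to be a suitable polynomial in $W_0$ gives $\mathcal N(\mathcal Q)=O(\kappa/n_g+\sqrt{\kappa_\delta})$, using $O\big(\log(2\kappa_\delta)/\sqrt{1-\beta}\big)$ consensus steps per iteration.*
4. *If a problem in $\mathcal F$ is twice continuously differentiable near $x^*$, then $\limsup_k e_k^{1/k}\le1-\sigma/72$ whenever (3) holds initially and $e_0$ is small enough.*

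*Proof.* Parts 1 and 2 follow from (8), with $\widehat W=J$ and $\chi=1$ in part 1.

For part 3 we use Chebyshev acceleration, as in [22]. Let $\widehat W=C_r(W_0/\beta)/C_r(1/\beta)$, where $C_r$ is the Chebyshev polynomial of degree $r$. Then $\hat\beta\le2(1+\sqrt{1-\beta})^{-r}$. A degree of the stated order makes $\hat\beta\le\kappa_\delta^{-1/4}/2$, so $\chi-1\le2\kappa_\delta^{-1/4}$. Now apply (8).

For part 4, use the coordinates $(\mathbf x,\mathbf h)$, where $\mathbf h=\nabla\mathbf f(\mathbf x)-\mathbf y\in\ker J$. One iteration is a $C^1$ map near its fixed point. Its derivative there is the iteration matrix of the quadratic problem with Hessians $\nabla^2f_i(x^*)$. By Theorem 3, that matrix has spectral radius at most $1-\sigma/72$. The claim follows by linearized stability. ∎

Parts 1 and 2 concern Algorithm 1 exactly as stated in [1]. Part 3 replaces the power $W^{n_c}$ by a damped polynomial.

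### 3.2 Lower bounds on quadratic problems

We now allow arbitrary $\alpha$, $n_g$ and $n_c$, and four different matrices.

**Assumption 2.** There are unit vectors $\nu_1,\dots,\nu_n\in\mathbb R^r$ with $\sum_i\nu_i=0$, and numbers $\theta_1,\dots,\theta_4\in[0,2]$, such that

$$\sum_j[W_\ell^{n_c}]_{ij}\,\nu_j=(1-\theta_\ell)\nu_i\qquad\text{for all }i\text{ and }\ell.$$

For $n=2$ this always holds, with $\nu_1=1$ and $\nu_2=-1$. It also holds on every vertex-transitive network when the $W_\ell$ are polynomials in the adjacency matrix, for example when each $W_\ell$ has its own uniform edge weight. Indeed, take an eigenspace of the adjacency matrix orthogonal to $1_n$. Its orthogonal projector commutes with all automorphisms, so it has constant diagonal. A matrix whose columns are an orthonormal basis of this eigenspace therefore has rows of equal length. Normalizing the rows gives the $\nu_i$.

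Under Assumption 2, GTA contains a smaller iteration, with a disagreement variable $a$, a consensus variable $b$ and a correction $h$, all in $\mathbb R^p$. Given a function $F$ of $z=(a,b)$, put $y(z)=\nabla F(z)-(h,0)$. The *reduced iteration* takes $n_g-1$ steps $z\leftarrow z-\alpha y(z)$, reaching $u=(u_a,u_b)$ with $y(u)=(y_a,y_b)$. It then sets

$$\begin{aligned}a^+&=(1-\theta_1)u_a-\alpha(1-\theta_2)y_a,\qquad b^+=u_b-\alpha y_b,\\ h^+&=h+\theta_3y_a+\theta_4\big(\nabla_aF(z^+)-\nabla_aF(u)\big).\end{aligned}\tag{10}$$

**Lemma 5.** *Suppose Assumption 2 holds. Let $F$ be $\mu$-strongly convex and $(\mu+\delta)$-smooth, with $\nabla F(0)=0$. For every trajectory $(z_k,h_k)$ of the reduced iteration, there is a run of GTA on a problem in $\mathcal F$ with*

$$e_k=\sqrt n\,\big(\|z_k\|+\|\nabla F(z_k)-(h_k,0)\|/\mu\big).$$

*The problem is in $\mathcal Q$ if $F$ is quadratic. The same conclusion, with a problem in $\mathcal Q$, holds for $F(z)=\lambda\|z\|^2/2$ and any $\lambda\in[\mu,L]$.*

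*Proof.* For $(X,b)\in\mathbb R^{p\times r}\times\mathbb R^p$, with the Frobenius norm on $X$, let

$$f_i(X,b)=F(X\nu_i,b)+\tfrac\mu2\|X(I-\nu_i\nu_i^T)\|^2-\langle h_0,X\nu_i\rangle.$$

These functions are $\mu$-strongly convex and $(\mu+\delta)$-smooth, so they satisfy Assumption 1. For $F=\lambda\|z\|^2/2$, replace $\mu$ by $\lambda$ in the formula, which makes all Hessians equal. In either case $x^*=0$, because $\sum_i\nu_i=0$.

We have

$$\nabla f_i(a\nu_i^T,b)=\big((\nabla_aF(z)-h_0)\nu_i^T,\ \nabla_bF(z)\big).$$

On families of the form $(a\nu_i^T,b)_i$, the matrix $W_\ell^{n_c}$ multiplies $a$ by $1-\theta_\ell$ and fixes $b$. Start node $i$ at $(a_0\nu_i^T,b_0)$. By induction, its iterate is $(a_k\nu_i^T,b_k)$ and its tracker is $((\nabla_aF(z_k)-h_k)\nu_i^T,\nabla_bF(z_k))$, where $(z_k,h_k)$ follows (10). ∎

In particular, for these quadratic $F$, the reduced iteration has spectral radius at most $\rho(\mathcal Q)$. We use this to constrain the parameters. Write

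$$E(\lambda)=(1-\alpha\lambda)^{n_g-1},\qquad\Delta=1-\rho(\mathcal Q).$$

**Lemma 6.** *Suppose Assumption 2 holds, $\kappa\ge2$ and $\Delta>0$. Then:*

1. *$\alpha L<2$ and $\Delta\le1-(1-\alpha\mu)^{n_g}\le\mu T$.*
2. *If $\lambda\in[\mu,L/2]$ and $E(\lambda)\le1/8$, then $\Delta\le4\theta_1(\theta_4+\theta_3E(\lambda))$.*
3. *$\theta_1\theta_4\,\kappa_\delta\,(1-E(\mu))\le64$.*

*Proof.* Take $p=1$.

(1) For $F=\lambda\|z\|^2/2$ we have $b^+=(1-\alpha\lambda)^{n_g}b$. Use $\lambda=L$ and $\lambda=\mu$.

(2) For the same $F$, put $E=E(\lambda)$ and $q=\theta_1+\alpha\lambda(1-\theta_2)$, so that $|q|\le3$. In the coordinates $(h/\lambda,\ a-h/\lambda)$, the iteration matrix is

$$P=\begin{pmatrix}1-\theta_1\theta_4&(\theta_3-\theta_4q)E\\-\theta_1(1-\theta_4)&(1-\theta_3-(1-\theta_4)q)E\end{pmatrix}.$$

Direct computation gives

$$\det(I-P)=\theta_1\big(\theta_4(1-E)+\theta_3E\big),\qquad\operatorname{tr}(I-P)\ge1-4E\ge\tfrac12.$$

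One eigenvalue of $I-P$ has modulus at least $1/4$, so the other has modulus at most $4\det(I-P)$. Hence $\Delta\le4\det(I-P)$.

(3) Let $F=z^THz/2$, where $H$ has eigenvalues $\mu$ and $\mu+\delta$, with eigenvectors $(1,\pm1)$. Put $\mathsf e=(1,0)^T$, $\mathsf E=(I-\alpha H)^{n_g-1}$ and $\Phi=(I-\mathsf E)H^{-1}$. Then $\|\mathsf E\|\le1$, $\Phi\succeq0$, and

$$u=\mathsf Ez+\Phi\mathsf eh,\qquad y(u)=\mathsf E(Hz-\mathsf eh),\qquad z^+=(I-\theta_1\mathsf e\mathsf e^T)u-\alpha(I-\theta_2\mathsf e\mathsf e^T)y(u).$$

The block $\partial z^+/\partial z$ has norm at most $3$, so its trace is at most $6$. Also,

$$\frac{\partial h^+}{\partial h}=1-\theta_3\mathsf e^T\mathsf E\mathsf e+\alpha\theta_4\mathsf e^TH(I-\theta_2\mathsf e\mathsf e^T)\mathsf E\mathsf e-\theta_1\theta_4(\mathsf e^TH\mathsf e)(\mathsf e^T\Phi\mathsf e),$$

and the first three terms sum to at most $7$. A stable $3\times3$ matrix has trace at least $-3$. Therefore $\theta_1\theta_4(\mathsf e^TH\mathsf e)(\mathsf e^T\Phi\mathsf e)\le16$. To conclude, use $\mathsf e^TH\mathsf e\ge\mu\kappa_\delta/2$ and $\mathsf e^T\Phi\mathsf e\ge(1-E(\mu))/(2\mu)$. ∎

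**Theorem 7.** *Under Assumption 2, for all $\alpha$, $n_g$ and $n_c$,*

$$\mathcal N(\mathcal Q)\ge\max\Big\{\frac\kappa{2n_g},\ \frac{\sqrt{\kappa_\delta}}{24},\ \frac{\theta_1\theta_4\kappa_\delta}{128}\Big\}.$$

*If $W_4=I$, as in GTA-1 and GTA-2, then also $\mathcal N(\mathcal Q)\ge\kappa/(9+4\log\kappa)$, even when $\delta=0$.*

*Proof.* Since $\mathcal N\ge1$, we may assume $\kappa\ge2$ and $\Delta>0$. Lemma 6(1) gives $\Delta\le2n_g/\kappa$. This proves the first bound, and all the others when $n_g=1$.

Let $n_g\ge2$. Then $\Delta\le1-E(\mu)^2\le2(1-E(\mu))$. Lemma 6(3) gives $\theta_1\theta_4\le128/(\kappa_\delta\Delta)$, which is the third bound.

If $\kappa\Delta\le9$, the remaining claims are immediate. Otherwise,

$$E(L/2)\le e^{-LT/4}\le e^{-\kappa\Delta/4}\le1/8,$$

and Lemma 6(2) gives

$$\Delta\le4\theta_1\theta_4+16e^{-\kappa\Delta/4}\le\frac{512}{\kappa_\delta\Delta}+\frac{64}{\kappa\Delta}\le\frac{576}{\kappa_\delta\Delta}.$$

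This is the second bound. If $\theta_4=0$, the first inequality gives $e^{\kappa\Delta/4}\le16/\Delta\le16\kappa/9$, which proves the last claim. ∎

**Remark.** In [1], the spectral radius of a matrix that bounds the error recursion is shown to decrease with $n_c$. The true rate can behave in the opposite way. For large $n_g$, the matrix of Corollary 4(1) gives $\mathcal N(\mathcal Q)=O(\sqrt{\kappa_\delta})$ with $n_c=1$. With $n_c\ge1/\eta$, the same matrix has $\theta_\ell\ge1/2$, so $\mathcal N(\mathcal Q)\ge\kappa_\delta/512$ for all $\alpha$ and $n_g$. The preference for GTA-3 in [1], on the other hand, is confirmed by a polynomial gap.

The next result shows that the exponent $2/3$ in Corollary 4(2) cannot be lowered.

**Proposition 8.** *Let $\Lambda_0$ be the Laplacian of a cycle with $n\ge4$ nodes. For all $\eta\in(0,1/2)$, $\alpha$ and $n_g$, GTA-3 with $W=I-\eta\Lambda_0$ and $n_c=1$ has $\mathcal N(\mathcal Q)\ge c_n\kappa_\delta^{2/3}$, where $c_n>0$ depends only on $n$.*

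*Proof.* Assume $\kappa_\delta\ge2$ and $\Delta>0$. Take $d=1$, $H_1=H_2=\lambda:=(\mu+\delta)/2$, and $H_i=\mu$ otherwise. By Lemma 6(1), Lemma 1 applies, and the common value $g$ of $G_{ii}$ for $i\ge3$ satisfies $g\le\mu/\Delta$. By (6), $0\preceq A_0\preceq gI$. For real $\zeta$, consider the symmetric matrix

$$Q(\zeta)=(\zeta-1)(\zeta G-A_0)+\zeta\Lambda G\Lambda.$$

Suppose $Q(\zeta)\mathbf v=0$, with $\mathbf v\ne0$ and $\zeta\notin\{0,1\}$. Then $\zeta^k\mathbf v$ satisfies both parts of (5). Reversing the substitution in Lemma 1 gives a trajectory of GTA-3 that satisfies (3). Hence $|\zeta|\le1-\Delta$.

Since $Q(\zeta)\succ0$ as $\zeta\to-\infty$, it follows that $Q(-1)\succ0$. Its third diagonal entry is at most $4g-\eta^2\lambda$. Therefore $\eta^2\le4g/\lambda$.

Let $\mathcal V$ be spanned by $1_n$ and the vector with entries $3,1,-1,-3$ at nodes $n,1,2,3$ and zeros elsewhere. For $\mathbf v\in\mathcal V$, the vector $\Lambda\mathbf v$ vanishes at nodes 1 and 2, and $\|\mathbf v\|^2\le C_n(v_1^2+v_2^2)$. So, for $\zeta\in[1/2,1)$,

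$$\mathbf v^TQ(\zeta)\mathbf v\le\Big(-(1-\zeta)\Big(\frac\lambda{2C_n}-g\Big)+\frac{64g^2}\lambda\Big)\|\mathbf v\|^2.$$

If $g/\lambda$ is small enough in terms of $n$, then $Q(\zeta_0)$ has two negative eigenvalues at $\zeta_0=1-300C_n(g/\lambda)^2$. The second smallest eigenvalue of $Q(1)$ is positive. So $Q$ is singular somewhere in $(\zeta_0,1)$, and $\Delta\le1-\zeta_0$.

Thus $\Delta\le C_n'(g/\lambda)^2$, a bound that is trivial when $g/\lambda$ is not small. Since $g/\lambda\le2/(\kappa_\delta\Delta)$, we obtain $\Delta^3\le4C_n'/\kappa_\delta^2$. ∎

### 3.3 Lower bound on general strongly convex problems

The argument rests on the following picture. Let $F$ have high curvature in a direction close to the disagreement direction. After many local steps, $b$ and $h$ then form a weakly damped oscillator, much as in Douglas–Rachford splitting for two nearly parallel subspaces [23]. Gradient tracking updates $h$ through gradient differences, so the restoring force passes through a Hessian. If this Hessian turns with the state, it tilts the force and can cancel the damping.

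We first build a convex function with such a Hessian. Identify $\mathbb R^2$ with $\mathbb C$, and let $S$ be the reflection $Ss=\mathrm i\bar s$.

**Lemma 9.** *There are constants $c_0\in(0,1/4]$ and $C_0\ge4$ with the following property. For $\lambda\ge2\mu$ and $|c|\le c_0$, there is a $\mu$-strongly convex, $C_0\lambda$-smooth function $F_c(s,t)$ on $\mathbb C^2$ with $\nabla F_c(0)=0$. It is invariant under multiplication of $(s,t)$ by unit complex numbers, and its gradient is jointly continuous in $(c,s,t)$. On $\Omega=\{|s|\le1,\ |t-1|\le1/2\}$,*

$$\nabla_sF_c=B(t)s,\qquad|\nabla_tF_c|=O(\lambda|s|^2+\mu),$$

*where $B(t)$ is a symmetric real $2\times2$ matrix, $B(1)=\lambda(I+cS)$, and $B$ is $O(\lambda)$-Lipschitz.*

*Proof.* Let $p_0=1/256$ and

$$\varphi(s,t)=\tfrac12(1+p_0|t|^2)|s|^2+\tfrac{c'}2\operatorname{Im}(s^2\bar t^{\,2}).$$

For $|t|\le4$, the second derivative of the first term in the direction $(\dot s,\dot t)$ is

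$$(1+p_0|t|^2)|\dot s|^2+4p_0\langle s,\dot s\rangle\langle t,\dot t\rangle+p_0|s|^2|\dot t|^2\ \ge\ \tfrac12|\dot s|^2+\tfrac{p_0}2|s|^2|\dot t|^2.$$

That of the second term has modulus at most $24|c'|(|\dot s|^2+|s|^2|\dot t|^2)$. So $\varphi$ is convex on the ball of radius 4 when $|c'|\le p_0/48$.

Multiply $\varphi$ by a smooth radial cutoff that equals 1 up to radius 3 and 0 beyond radius 4. Add $C_1(\|(s,t)\|-2)_+^2$, and call the result $\psi$. The added term is convex, and its Hessian is at least $(2C_1/3)I$ beyond radius 3. For a large absolute constant $C_1$, the function $\psi$ is therefore convex and $O(1)$-smooth. It equals $\varphi$ on the ball of radius 2, which contains $\Omega$.

Set $c_0=p_0/144$ and

$$c'=\frac{c\lambda(1+p_0)}{\lambda-\mu},\qquad F_c=\frac{\lambda-\mu}{1+p_0}\,\psi+\frac\mu2\|(s,t)\|^2.$$

Then $|c'|\le3|c|\le p_0/48$. The claims follow from $\nabla_s\varphi=(1+p_0|t|^2)s+\mathrm ic't^2\bar s$ and $|\nabla_t\varphi|=O(|s|^2)$ on $\Omega$. ∎

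**Theorem 10.** *There is an absolute constant $c_*>0$ with the following property. Suppose Assumption 2 holds and the parameters of GTA give $\mathcal N(\mathcal Q)<c_*\kappa_\delta$. Then there are a problem in $\mathcal F$ and an initial point for which $e_k=e_0>0$ for all $k$. Consequently, under Assumption 2,*

$$\mathcal N(\mathcal F)\ge c_*\kappa_\delta\qquad\text{for all }\alpha,\ n_g,\ n_c\text{ and }W_1,\dots,W_4.$$

*Proof.* The last statement follows from the first, since $\mathcal Q\subset\mathcal F$. Replacing $L$ by $\mu+\delta$ shrinks both classes, so we may assume $\kappa=\kappa_\delta$.

If the first statement is false, there is a sequence of problem constants and algorithm parameters with $\kappa\Delta\to\infty$, none of which has a run with constant positive error. We construct such a run for all late terms of a subsequence. Limits refer to this sequence. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in the inner index and in the unknowns introduced in Step 2.

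**Step 1: scales.** Since $\Delta\le1$, we have $\kappa\to\infty$. By Lemma 6(1), $\alpha L<2$, $LT\to\infty$ and $n_g\to\infty$. Put $\lambda_0=L/C_0$, so that $\alpha\lambda_0\le1/2$. Then $E(x\lambda_0)\to0$ for each fixed $x\in(0,1]$, and $E(2\lambda)\le E(\lambda)^2$ for $0\le2\lambda\le\lambda_0$.

Pass to a subsequence on which $\theta_4\to\theta_\infty$ and one of the following cases always holds. The cases distinguish which term in (10) drives the update of $h$.

- **Case I:** $\theta_4\ge\theta_3E(\lambda_0/4)$. Set $\lambda=\lambda_0$ and $\theta=\theta_4$. Then $\theta_3E(\lambda/2)=o(\theta)$.
- **Case II:** $\theta_4<\theta_3E(\lambda_0/4)$. Set $\lambda=\lambda_0/8$ and $\theta=\theta_3E(\lambda)$. Then $\theta_4=o(\theta)$ and $\theta\to0$.

Let $\gamma=\theta_1\theta$ and $R=\lambda T$, so that $R\to\infty$. Lemma 6(2) gives $\Delta\le8\gamma$. Hence $\gamma\kappa\to\infty$, and $\mu T=o(\gamma R)$.

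We also have $\gamma R=O(1)$. In Case I, Lemma 6(3) gives

$$1-e^{-\mu T/2}\le1-E(\mu)\le64/(\gamma\kappa)\to0,$$

so $\mu T=O(1/(\gamma\kappa))$, as required. In Case II, $\gamma\le4e^{-R/2}$, so even $\gamma R^2\to0$.

Define

$$\varepsilon=\sqrt{\gamma+\mu T},\qquad\omega=\varepsilon\sqrt{\gamma R},\qquad\tau=\theta_1\varepsilon,\qquad h_*=\frac\omega{\varepsilon T}.$$

Here $\omega$ will be the rotation per iteration, and $\tau$ the displacement caused by mixing. Since $\varepsilon^2=o(\gamma R)$,

$$\varepsilon\to0,\qquad\omega\to0,\qquad\gamma\le\varepsilon^2=o(\omega),\qquad\omega/R=o(\gamma).\tag{11}$$

The definitions also give

$$\omega h_*=\theta\lambda\tau,\qquad Th_*^2/\lambda=\gamma,\qquad h_*/\lambda=o(\varepsilon).\tag{12}$$

In Case II we have in addition $R\omega\to0$.

**Step 2: the problem and the unknowns.** Apply Lemma 5 with $a,b,h\in\mathbb C$. Put $\varepsilon'=\sqrt{1-\varepsilon^2}$, and use the orthogonal coordinates

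$$s=\varepsilon'a+\varepsilon b,\qquad t=-\varepsilon a+\varepsilon'b.$$

Let $F(a,b)=F_c(s,t)$, which is $L$-smooth. In these coordinates,

$$y_s=\nabla_sF-\varepsilon'h,\qquad y_t=\nabla_tF+\varepsilon h,\qquad y_a=\varepsilon'y_s-\varepsilon y_t.$$

The unknowns are $(\hat h,\hat y,\xi)\in\mathbb C\times\mathbb C\times\mathbb R$, with $|\hat h|\le2$, $|\hat y|\le2$ and $|\xi|\le1$. Writing $m=n_g-1$, set

$$c=c_0\xi\quad\text{in Case I},\qquad c=-\frac{(1-\alpha\lambda)\xi}{\alpha\lambda m}=O(1/R)\quad\text{in Case II}.$$

Start an iteration from

$$t_1=1,\qquad h=h_*\hat h,\qquad s_1=B(1)^{-1}(\varepsilon'h+\lambda\tau\hat y).$$

This point lies in $\Omega$ and has $y_{s,1}=\lambda\tau\hat y$. We will choose the unknowns so that one iteration rotates the state.

**Step 3: the local steps.** We show by induction that, for $1\le j\le n_g$,

$$(s_j,t_j)\in\Omega,\qquad|t_j-1|\le3\omega,\qquad|y_{s,j}|\le3\lambda\tau.\tag{13}$$

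Suppose this holds up to an index $j\le m$, and let $l\le j$. Since $B(t_l)\succeq(\lambda/2)I$,

$$|s_l|=O\big((h_*+|y_{s,l}|)/\lambda\big)=O(\varepsilon).$$

Lemma 9 and (12) then give

$$y_{t,l}=\varepsilon h+O\big(\varepsilon^2/T+|y_{s,l}|^2/\lambda\big),\qquad\text{where }\varepsilon h=\omega\hat h/T.\tag{14}$$

The next step has length $o(1)$. So the next point lies in $\Omega$, and $|s_{l+1}|=O((h_*+|y_{s,l}|)/\lambda)$. Consequently,

$$\begin{aligned}y_{s,l+1}&=(I-\alpha B(t_l))y_{s,l}+\big(B(t_{l+1})-B(t_l)\big)s_{l+1}\\&=(I-\alpha B(1))y_{s,l}+O(\alpha\lambda\omega|y_{s,l}|)+O(\alpha\lambda\omega h_*/R).\end{aligned}\tag{15}$$

For the second line we used $\|B(t_l)-B(1)\|=O(\lambda\omega)$, the bound

$$\big|(B(t_{l+1})-B(t_l))s_{l+1}\big|=O\big(\alpha(\omega/T+|y_{s,l}|^2/\lambda)(h_*+|y_{s,l}|)\big),$$

and $\tau\varepsilon=o(\omega)$.

Since $\|I-\alpha B(1)\|\le1-3\alpha\lambda/4$, iterating (15) yields

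$$|y_{s,l}|\le2\lambda\tau(1-\alpha\lambda/2)^{l-1}+O(\omega h_*/R)\qquad(l\le j+1).\tag{16}$$

By (12), the last term is $o(\lambda\tau)$, and $\sum_l\alpha|y_{s,l}|^2/\lambda=O(\tau^2+\gamma)=O(\varepsilon^2)$. Summing (14) therefore gives

$$t_{j+1}=1-j\omega\hat h/n_g+O(\varepsilon^2).$$

This closes the induction.

Let $u=(s_u,t_u)$ be the last inner point, and let $y_s,y_t,y_a$ now denote values at $u$. We have shown that

$$t_u=1-\omega\hat h+o(\omega),\qquad y_s=o(\lambda\tau),\qquad s_u=o(\varepsilon),\qquad u_a=-\varepsilon(1+o(1)).\tag{17}$$

We also need a sharper estimate of $y_s$:

$$\theta_3y_s=\begin{cases}o(\omega h_*)&\text{in Case I},\\ \omega h_*\big(e^{\xi S}\hat y+o(1)\big)&\text{in Case II}.\end{cases}\tag{18}$$

In Case I, this follows from (16), (12) and $\theta_3E(\lambda/2)=o(\theta)$.

In Case II, the choice of $c$ gives $I-\alpha B(1)=(1-\alpha\lambda)(I+\xi S/m)$. Its norm $q$ satisfies $q\ge1/2$ and $q^m\le3E(\lambda)$. Write the first error term in (15) as $P_ly_{s,l}$, with $\|P_l\|\le C\alpha\lambda\omega$. The product of the $m$ matrices $I-\alpha B(1)+P_l$ differs from $(I-\alpha B(1))^m$ by at most

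$$(q+C\alpha\lambda\omega)^m-q^m=O(R\omega)E(\lambda)=o(E(\lambda)).$$

The second error term in (15) contributes $O(\omega h_*/R)$ in total. Since $(I+\xi S/m)^m\to e^{\xi S}$ and $\theta_3E(\lambda)\lambda\tau=\omega h_*$, we obtain (18).

**Step 4: the communication step.** Put $\zeta=-\theta_1u_a+\alpha\theta_2y_a$. By (10),

$$s^+-s_u=-\alpha y_s+\varepsilon'\zeta,\qquad t^+-t_u=-\alpha y_t-\varepsilon\zeta.$$

We have $\alpha y_s=o(\tau)$. Since $n_g\ge2R$, equations (14) and (11) give

$$\alpha y_t=O(\omega/n_g)+o(\tau^2)=o(\gamma)+o(\theta_1\varepsilon^2).$$

As $\gamma\le2\theta_1$, it follows that $\alpha y_a=o(\tau)$ and $\zeta=\tau(1+o(1))$. Hence

$$s^+-s_u=\tau(1+o(1)),\qquad t^+-t_u=o(\min\{\theta_1,\omega\}).\tag{19}$$

In particular $z^+\in\Omega$. By (17) and (19),

$$\begin{aligned}\nabla_sF(z^+)-\nabla_sF(u)&=B(t^+)(s^+-s_u)+\big(B(t^+)-B(t_u)\big)s_u\\&=\lambda\tau(1+\mathrm ic+o(1)).\end{aligned}\tag{20}$$

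Smoothness and (19) give $\varepsilon|\nabla_tF(z^+)-\nabla_tF(u)|=o(\lambda\tau)$. So $\nabla_aF(z^+)-\nabla_aF(u)$ has the same expansion as (20).

By (14), $\varepsilon y_t=O(\varepsilon^2h_*)+o(|y_s|)$. Together with (18), this gives $\theta_3y_a=\theta_3y_s+o(\omega h_*)$. Substituting into (10) yields

$$h^+-h=\omega h_*(g+o(1)),\qquad g=\begin{cases}1+\mathrm ic_0\xi&\text{in Case I},\\ e^{\xi S}\hat y&\text{in Case II}.\end{cases}\tag{21}$$

Finally, let $y_s^+=\nabla_sF(z^+)-\varepsilon'h^+$. By (17), (20) and (21), it equals $\lambda\tau(1+\mathrm ic-\theta g+o(1))$. That is,

$$y_s^+=\lambda\tau\big(Y(\xi)+o(1)\big),\qquad Y(\xi)=\begin{cases}(1-\theta_\infty)(1+\mathrm ic_0\xi)&\text{in Case I},\\ 1&\text{in Case II}.\end{cases}\tag{22}$$

**Step 5: an exact rotating trajectory.** Consider the continuous map of five real variables

$$\Psi(\hat h,\hat y,\xi)=\Big(\frac{|t^+|-1}\omega,\ \frac{h^+-t^+h}{\omega h_*},\ \frac{y_s^+-t^+y_{s,1}}{\lambda\tau}\Big)\in\mathbb R\times\mathbb C\times\mathbb C.$$

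By (17), (19), (21) and (22), it converges uniformly to

$$\Psi_\infty(\hat h,\hat y,\xi)=\big(-\operatorname{Re}\hat h,\ g+\hat h^2,\ Y(\xi)-\hat y\big).$$

The limit vanishes at $X_0=(\mathrm i,Y(0),0)$. This is an interior point, because $|Y(0)|\le1$.

The derivative $D\Psi_\infty(X_0)$ is invertible. To see this, let $(\dot h,\dot y,\dot\xi)$ be in its kernel. The first and third components give $\operatorname{Re}\dot h=0$ and $\dot y=Y'(0)\dot\xi$. The second component then reads

$$\mathrm ic_0\dot\xi+2\mathrm i\dot h=0\quad\text{in Case I},\qquad\mathrm i\dot\xi+2\mathrm i\dot h=0\quad\text{in Case II}.$$

In each equation the first term is imaginary and the second is real. So $\dot\xi=\dot h=\dot y=0$.

Choose a small closed ball around $X_0$ that is sent into the concentric ball of half the radius by $X\mapsto X-D\Psi_\infty(X_0)^{-1}\Psi_\infty(X)$. For late terms of the sequence, the map $X\mapsto X-D\Psi_\infty(X_0)^{-1}\Psi(X)$ sends this ball into itself. By Brouwer's theorem, $\Psi$ has a zero.

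At this zero, $|t^+|=1$, $h^+=t^+h$ and $y_s^+=t^+y_{s,1}$. By rotation invariance of $F_c$,

$$B(t^+)s^+=t^+B(1)s_1=B(t^+)(t^+s_1),$$

so $s^+=t^+s_1$. One iteration therefore multiplies $(a,b,h)$ by the unit complex number $t^+$. The reduced iteration commutes with this multiplication, so every later iteration does the same. The state is nonzero, and Lemma 5 gives a run of GTA with constant positive error. This is the required contradiction. ∎

For two nodes, the problem constructed above has dimension $d=4$.

### 3.4 Fully connected network

For a fully connected network and a given $n_g$, let $\mathcal N^*(\mathcal C)$ be the infimum of $\mathcal N(\mathcal C)$ over $\alpha$, $n_c$ and all strategies that satisfy Assumption 2. These include all strategies of the form $W_\ell=(1-\eta_\ell)I+\eta_\ell J$. For $n=2$ they include every strategy.

**Theorem 11.** *For all $n\ge2$, $n_g\ge1$ and $0\le\delta\le L-\mu$, with absolute constants,*

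$$\mathcal N^*(\mathcal Q)=\Theta\Big(\frac\kappa{n_g}+\sqrt{\kappa_\delta}\Big),\qquad\mathcal N^*(\mathcal F)=\Theta\Big(\frac\kappa{n_g}+\kappa_\delta\Big).$$

*Both orders are attained by GTA-3 with $n_c=1$.*

*Proof.* The lower bounds follow from Theorems 7 and 10. The upper bound for $\mathcal Q$ is Corollary 4(1) when $n_g\ge2$. When $n_g=1$ it follows from the upper bound for $\mathcal F$.

The upper bound for $\mathcal F$ is the case $\beta=0$ of (2), due to [8]. We include a short proof. Take $W=J$ and $T=\min\{n_g/L,1/(2\delta)\}$. After the first iteration, all nodes hold a common point $\bar x$ and the tracker $\nabla f(\bar x)$.

Node $i$ then takes $n_g$ gradient steps on $\tilde f_i$, the sum of $f_i$ and the affine function that makes its value and gradient agree with those of $f$ at $\bar x$. Thus $|\tilde f_i(x)-f(x)|\le\delta\|x-\bar x\|^2/2$. Since $\alpha\le1/L$, the end point $v_i$ satisfies the standard gradient descent inequalities

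$$\tilde f_i(\bar x)-\tilde f_i(v_i)\ge\frac{\|v_i-\bar x\|^2}{2T},\qquad\tilde f_i(v_i)\le\tilde f_i(x)+\frac{\|x-\bar x\|^2}{2T}\quad\text{for all }x.$$

Using $\delta T\le1/2$, we obtain

$$f(\bar x)-f(v_i)\ge\tfrac12\big(\tilde f_i(\bar x)-\tilde f_i(v_i)\big)\ge\tfrac12\Big(f(\bar x)-f(x)-\tfrac{\delta+1/T}2\|x-\bar x\|^2\Big).$$

Choose $x=\bar x+t(x^*-\bar x)$ with $t=\mu/(\mu+\delta+1/T)$. By strong convexity, the right-hand side is at least $\frac t2(f(\bar x)-f(x^*))$. The next common point is the average of the $v_i$, so the optimality gap contracts by the factor $1-t/2$. Since $e_k$ is bounded by a fixed multiple of the square root of this gap,

$$\mathcal N(\mathcal F)\le4/t=O(\kappa/n_g+\kappa_\delta).\qquad∎$$

Theorem 11 identifies the best balance. By Theorem 7, every parameter choice uses $\Omega(\kappa)$ gradient evaluations per node and digit. On $\mathcal Q$, the choice $n_g=\lceil\kappa/\sqrt{\kappa_\delta}\rceil$ attains this order together with the least possible order of communication. On $\mathcal F$, the same is true of $n_g=\lceil\kappa/\kappa_\delta\rceil$. These choices are therefore optimal up to constants for every relative price of communication and computation. Without similarity, local steps save a factor of order $\sqrt\kappa$ in communication on quadratics, and only a constant factor on general functions.

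## 4 Final Remarks

Deterministic local steps can accelerate communication in gradient tracking, provided that the mixing is weak and the gradient differences are communicated. The acceleration is global on quadratics and local on twice continuously differentiable problems. On the symmetric networks considered here, no fixed choice of parameters makes it global on all smooth strongly convex problems.

Several questions remain. The lower bounds rely on Assumption 2, so they do not cover networks such as stars, and the proof of Theorem 10 does not give an explicit value of $c_*$. They also do not cover parameters that vary between iterations, or trackers built from averaged local gradients as in [7]. Finally, Theorem 3 needs each $f_i$ to be strongly convex, and we do not know whether the logarithm in Corollary 4(3) is necessary.
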